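# Rethinking the Triangle Inequality in Collaborative Metric Learning: Toward Optimal Top-K Recommendation without Negative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative Metric Learning (CML) rests on the belief that the triangle inequality lets a recommender generalize from few interactions. We determine how few. Clicks follow an arbitrary distribution, and a list of $K$ items must capture nearly as many future clicks as the $K$ nearest items in the best metric are sure to capture when distances may be distorted by a factor $c$. With equally many users and items, and $h<c<h+2$ for an odd integer $h$, the optimal number of clicks per user is $\Theta_c(K^{1/h})$. For Euclidean metrics of any dimension it is bounded independently of $K$, for every $c>1$. For inner-product models it is $\Theta(K)$, for every $c$. One polynomial-time algorithm attains all three rates without knowing the geometry. It is a sampling-free CML on a sphere, in which all items share a common score budget. The main tool is a peeling theorem that represents the near-neighbor structure of any metric space on a sphere of small radius. All lower bounds are unconditional.

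## 1 Introduction

A recommendation system (RS) with implicit feedback sees a handful of clicks from each user and must select a short list from a huge catalog. Collaborative Metric Learning (CML) [1] places users and items in one metric space and recommends the nearest items. Its founding argument is that distances obey the triangle inequality, so that preferences propagate to unobserved pairs in a way that inner products do not guarantee.

Bao et al. [2] examined the generalization of CML. Their bound for negative sampling contains a bias term, which they remove by training on all negatives, with embeddings on a sphere. Their sampling-free bound has order $\frac1M\sum_u\sqrt{d/n_u^+}$, where $M$ counts users, $n_u^+$ counts the clicks of user $u$, and the dimension $d$ is assumed to be at least of order $\sqrt N$ for $N$ items. It is therefore informative only when users have many more than $\sqrt N$ clicks. It also concerns a pairwise risk, and a pairwise error of $\varepsilon$ allows $\varepsilon N$ irrelevant items ahead of each click. This leaves the basic question open:

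> ***How many clicks does CML need for a good top-K list, and how many does the triangle inequality save?***

Orderings alone cannot reveal a saving, because distances and inner products express the same orderings after adding one coordinate [3]. We therefore compare models at the same *relative margin*. A model is credited with a click if the item stays in its top $K$ however its scores are distorted by a factor $c$. For $M=N\ge 6K$ and constant accuracy, the answer is as follows.

| Model class | Optimal number of clicks per user |
|---|---|
| Inner products, any $c$ | $\Theta(K)$ |
| All metrics, $h<c<h+2$ with $h$ odd | $\Theta_c(K^{1/h})$ |
| Euclidean metrics, $c=1+\gamma$ with $0<\gamma\le1$ | $\Theta(\min\{K,\gamma^{-2}\})$ |

No entry depends on the catalog size, and the dimension is unrestricted. Our contributions are the following.

- We find the exact exponent for arbitrary metrics. For unequal $M$ and $N$, we determine the sample complexity up to a factor $\log(2K)$.
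- We give one convex, sampling-free CML objective that attains the optimal dependence on $K$ in every row of the table. It needs no assumption on the click distribution.
- We show that a fixed set of $o(N/K)$ negatives per user can admit a zero-loss embedding with vanishing recall.

Sec. 2 reviews related work and Sec. 3 defines the task. Sec. 4 states the bounds, Sec. 5 presents the algorithm and the peeling theorem, and Sec. 6 concludes. The remaining proofs are in the appendices.

## 2 Prior Art

### 2.1 Generalization in Collaborative Filtering

**Norm-based analysis.** Maximum-margin matrix factorization [4] controls the norms of embeddings instead of their dimension. We use its max-norm class and the Rademacher bound of Srebro and Shraibman [5]. Guarantees for positive-unlabeled completion [6] and preference completion [7] control entrywise or pairwise errors. At constant accuracy these say little about lists with $K\ll N$.

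**Model-based analysis.** Kleinberg and Sandler [8] need few clicks per user, but assume a mixture model. Work on link prediction [9] and on latent geometry [10], [11] likewise assumes that a specified geometric model generates the edges.

### 2.2 Learning and Compressing Metrics

**Contrastive learning.** The closest statistical results concern labeled triplets on $n$ Euclidean points. Alon et al. [12] obtain sample complexity $\Theta(\min\{nd,n^2\})$. Arvanitakis et al. [13] obtain VC dimension $\Theta(n/\gamma^2)$ at relative margin $\gamma$. These bounds concern triplet error and do not supply an efficient top-$K$ learner from positive feedback. We borrow the projection onto a random line from [13] to prove Thm. 3(b). Our efficient Euclidean bound uses polynomial approximation of a threshold, as in [14], [15].

**Sparse representations.** Every $n$-point metric has a spanner of odd stretch $h$ with $O(n^{1+2/(h+1)})$ edges [16], which is tight under the Erdős girth conjecture. Our exponent $1/h$ is smaller for $h\ge3$, and its tightness needs no conjecture. The peeling argument is related to ball growing [17] and to the hierarchy of Thorup and Zwick [18]. Localizing scales by the $K$-nearest-neighbor radius also appears in local metric embeddings [19]. To our knowledge, the sample complexity of recommendation in arbitrary metrics has not been determined before.

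## 3 Preliminary

### 3.1 Task Definition

Let $\mathcal U$ be a set of $M$ users and $\mathcal V$ a set of $N>K$ items. The learner receives $m$ independent clicks $(u_1,v_1),\dots,(u_m,v_m)$ from an arbitrary distribution $P$ on $\mathcal U\times\mathcal V$.

A *recommender* is a matrix $p\in[0,1]^{M\times N}$ whose row sums are at most $K$. It defines a random list of at most $K$ items that contains $v$ with probability $p(u,v)$. To draw the list, lay intervals of lengths $p(u,v)$ end to end, and take those containing one of $\xi,\xi+1,\dots,\xi+K-1$, with $\xi$ uniform in $[0,1)$. Its Recall@$K$ is the probability of containing the next click:
$$\mathrm{Rec}(p)=\mathbb E_{(u,v)\sim P}\,p(u,v).$$

We write $[x]_+=\max\{x,0\}$ and $\mathrm{clip}(x)=\min\{1,[x]_+\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants, a subscript $c$ allows dependence on $c$, and $C$ is a sufficiently large universal constant.

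### 3.2 Preference Model with a Relative Margin

A *model* is a dissimilarity $\rho:\mathcal U\times\mathcal V\to[0,\infty]$. We consider three families:

- $\mathsf{Met}$: users and items are mapped into any metric space, and $\rho$ is the distance.
- $\mathsf L_p$: the same, with the space $\ell_p^d$ for any $d$.
- $\mathsf{IP}$: $\rho(u,v)=1/[\langle a_u,b_v\rangle]_+$ for arbitrary vectors $a_u,b_v$.

**Definition 1 (Clear Pair).** For $c\ge1$, the pair $(u,v)$ is *$c$-clear* under $\rho$ if
$$|\{w\in\mathcal V:\rho(u,w)\le c\,\rho(u,v)\}|\le K.$$
For a family $\mathcal M$, put $\mathrm{OPT}_c(\mathcal M)=\max_{\rho\in\mathcal M}P\{(u,v)\text{ is }c\text{-clear under }\rho\}$.

Equivalently, $v$ stays in the top $K$ of $u$ when every dissimilarity is multiplied by an arbitrary number in $[1,c]$ and ties are broken arbitrarily.

**Definition 2 (Sample Complexity).** An algorithm *$(\varepsilon,\delta)$-learns $\mathcal M$ at stretch $c$* if, for every $P$, with probability at least $1-\delta$ it returns a recommender with
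$$\mathrm{Rec}(p)\ge \mathrm{OPT}_c(\mathcal M)-\varepsilon .$$
Here $\varepsilon,\delta\in(0,1)$. Let $m^*(\mathcal M,c)$ be the least $m$ for which some algorithm, of any running time, does so with $\varepsilon=\delta=1/4$.

### 3.3 The Limitation of Negative Sampling

Fitting sampled negatives does not ensure good recall, even when all positives are known.

**Proposition 1.** *Split $M=N$ users and items into groups of $K$ users and $K$ items, and let $P$ be uniform on the pairs within groups. Assign to each user, by any rule, at most $U\ge1$ negatives outside that user's group. Then some embedding on a sphere has squared distance $2$ on every positive pair and $4$ on every assigned negative pair, while its $K$-nearest-neighbor lists, with random tie-breaking, have recall at most $3\sqrt{UK/N}$.*

The proof is in Appendix B.6. This embedding has zero hinge loss and zero square loss, with margin $2$, on every sampled triplet. The proposition does not cover procedures that keep drawing new negatives.

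## 4 Sample Complexity Bounds for the CML Framework

Algorithm 1, given in Sec. 5, runs in polynomial time. It takes only the clicks, $\mathcal U$, $\mathcal V$, $K$ and $\varepsilon$ as input.

### 4.1 Arbitrary Metrics

**Theorem 1 (Upper Bound for Arbitrary Metrics).** *Let $h\ge3$ be odd and $c>h$. Algorithm 1 $(\varepsilon,\delta)$-learns $\mathsf{Met}$ at stretch $c$ whenever*
$$m\ge\frac{C}{\varepsilon^2}\left[h\Big(1+\frac1{c-h}\Big)\Big(K^{1/h}+\frac1\varepsilon\Big)(M+N)+\log\frac2\delta\right].$$

**Theorem 2 (Optimal Sample Complexity).** *Let $h=2k-1\ge1$, $h<c<h+2$ and $6K\le N\le MK$. Put*
$$\Xi=M+N+\big(KM^kN^{k-1}\big)^{1/h}.$$
*Then*
$$\Xi/16\le m^*(\mathsf{Met},c)\lesssim_c\Xi\log(2K).$$
*If $M=N$, then $m^*(\mathsf{Met},c)\asymp_c NK^{1/h}$, and Algorithm 1 attains this order.*

The proofs are in Appendices B.2–B.4.

**Remark 1.** The number of clicks per user is a staircase: $K$ for $1<c<3$, then $K^{1/3}$ for $3<c<5$, then $K^{1/5}$, and so on. The lower bound holds even if every click is clear and the learner may list $N/6$ items.

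### 4.2 Euclidean Metrics

**Theorem 3 (Bounds Independent of $K$).** *Let $c=1+\gamma$ with $0<\gamma\le1$.*

*(a) For $1\le p\le2$, Algorithm 1 $(\varepsilon,\delta)$-learns $\mathsf L_p$ at stretch $c$ whenever*
$$m\ge(2/\varepsilon)^{C/\gamma}(M+N)+C\varepsilon^{-2}\log(2/\delta).$$

*(b) If $M=N\ge6K$, then $m^*(\mathsf L_2,c)\asymp N\min\{K,\gamma^{-2}\}$.*

The proof is in Appendices B.4 and B.5.

### 4.3 Inner Products

**Theorem 4 (Bounds without the Triangle Inequality).** *Algorithm 1 $(\varepsilon,\delta)$-learns the family of all dissimilarities, at any stretch, whenever $m\ge C\varepsilon^{-2}[K(M+N)+\log(2/\delta)]$. If $M=N\ge6K$, then $m^*(\mathsf{IP},c)\asymp NK$ for every $c\ge1$, and the lower bound holds already in dimension $2K+1$.*

The upper bound is proved in Sec. 5.2 and the lower bound in Appendix B.4.

### 4.4 Summary and Discussion

With a relative margin, inner products are as hard to learn as unrelated lists, one for each user. The triangle inequality alone gives a polynomial saving once $c>3$, and none for $c<3$. Euclidean geometry removes the dependence on $K$. This is consistent with [3], whose transformation preserves orderings but not ratios. Inner products of *unit* vectors with an *additive* margin are Euclidean models and fall under Thm. 3.

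## 5 A Sampling-Free Algorithm

### 5.1 A Shared Budget for All Items

As in [2], we place the embeddings on a sphere:
$$\mathcal H_R=\big\{H:\ H(u,v)=\langle \boldsymbol e_u,\boldsymbol e_v\rangle,\ \ \boldsymbol e_u,\boldsymbol e_v\in\mathbb R^{M+N},\ \ \|\boldsymbol e_u\|^2=\|\boldsymbol e_v\|^2=R\big\}.$$
We will use the following criterion:
$$H(u,v)=\langle a_u,b_v\rangle\ \text{ and }\ \max_u\|a_u\|\cdot\max_v\|b_v\|\le R\quad\Longrightarrow\quad H\in\mathcal H_R.\tag{1}$$
To see this, rescale the two sides so that all norms are at most $\sqrt R$, pad each vector with a private coordinate, and pass to the span. In particular, $\mathcal H_R$ grows with $R$.

In place of a pairwise loss, we minimize
$$\hat{\mathcal L}(H)=\frac1m\sum_{i=1}^m\Big([1-H(u_i,v_i)]_++o_H(u_i)\Big),\qquad o_H(u)=\Big[\frac1K\sum_{v\in\mathcal V}[H(u,v)]_+-1\Big]_+ .\tag{2}$$
The first term pulls clicked items toward the user. The second charges the user when the positive scores of *all* items add up to more than $K$.

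**Algorithm 1.**

1. Set $\eta=\varepsilon/6$ and $R=\max\{1,\lfloor\frac{\varepsilon}{24}\sqrt{m/(M+N)}\rfloor\}$.
2. Find $\hat H\in\mathcal H_R$ minimizing Eq. (2) to within $\eta$.
3. Return $p_{\hat H}$, where $p_H(u,v)=\mathrm{clip}(H(u,v))/(1+o_H(u))$.

The rows of $p_H$ sum to at most $K$. Eq. (2) is convex in the Gram matrix of the embeddings, which ranges over the positive semidefinite matrices with diagonal $R$. In the off-diagonal coordinates this set is bounded and contains a ball of radius $R/2$. Step 2 therefore takes polynomial time by the ellipsoid method [20].

### 5.2 Generalization Bound

**Definition 3 (Certificate).** A matrix $H$ is an *$\eta$-certificate* for $E\subseteq\mathcal U\times\mathcal V$ if $H\ge1-\eta$ on $E$, $H\ge-\eta$ everywhere, and $\sum_v[H(u,v)]_+\le(1+\eta)K$ for all $u$.

Let $\mathfrak R_m$ denote worst-case Rademacher complexity (Appendix A).

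**Theorem 5 (Generalization Bound for Recall).** *Let $\mathcal H$ be a compact class of matrices, and let $\hat H$ minimize Eq. (2) over $\mathcal H$ to within $\eta$. With probability at least $1-\delta$, every $E$ with an $\eta$-certificate in $\mathcal H$ satisfies*
$$\mathrm{Rec}(p_{\hat H})\ge P(E)-3\eta-2\mathfrak R_m(\mathcal H)-\sqrt{\frac Mm}-3\sqrt{\frac{\log(2/\delta)}{2m}}.$$
*Moreover, $\mathfrak R_m(\mathcal H_R)\le2.1R\sqrt{(M+N)/m}$.*

The proof is in Appendix B.1.

**Corollary 1.** *Suppose the $c$-clear pairs of every $\rho\in\mathcal M$ have an $(\varepsilon/6)$-certificate in $\mathcal H_{R_0}$, where $R_0\ge1$. Then Algorithm 1 $(\varepsilon,\delta)$-learns $\mathcal M$ at stretch $c$ whenever*
$$m\ge48^2\varepsilon^{-2}\big[R_0^2(M+N)+\log(2/\delta)\big].$$

**Proof.** The assumption gives $R_0\le R\le\frac\varepsilon{24}\sqrt{m/(M+N)}$. The error terms in Thm. 5 then total at most $\varepsilon/2+5.2\varepsilon/24+\varepsilon/16<\varepsilon$. ∎

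Under any dissimilarity, a user has at most $K$ clear items. The indicator matrix of the clear pairs is thus a certificate, and it lies in $\mathcal H_{\sqrt K}$ by Eq. (1) with standard basis vectors for the items. This proves the upper bound in Thm. 4.

### 5.3 The Peeling Theorem

For metrics, we must reduce $R_0^2$ from $K$ to about $K^{1/h}$ while keeping the budget. In a regular graph, some ball grows by a factor at most $K^{1/h}$ from one radius to the next, and one could work at that radius. In an irregular graph the right radius varies from vertex to vertex, and popular items overload the budget. We handle both problems by removing items and users alternately, using a bounded-degree matching to spread the load.

**Theorem 6 (Peeling).** *Let $h=2k-1$. Let $G$ be a bipartite user–item graph in which each user has at most $K$ items within $h$ hops. Let $A,B\ge1+1/\eta$ be integers with $A^kB^{k-1}>K$. Put $T_t=A$ for odd $t$ and $T_t=B$ for even $t$. Then the edge set of $G$ has an $\eta$-certificate $H=H_1+\dots+H_h$, where*
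$$H_t(u,v)=\frac{|X_t(u)\cap Y_t(v)|}{L_t}\ \ (t\text{ odd}),\qquad H_t(u,v)=\frac{|Y_t(u)\cap X_t(v)|}{L_t}\ \ (t\text{ even}).$$
*Here $L_t$ is a positive integer, and $X_t(z),Y_t(z)$ are sets of items in the connected component of $z$, with*
$$|X_t(z)|\le\min\{K,T_tL_t\},\qquad |Y_t(z)|\in\{0,L_t\}.$$
*For each vertex $z$, the set $Y_t(z)$ is nonempty for at most one $t$.*

**Proof.** Define $K_h=K$, $K_{t-1}=\lfloor K_t/T_t\rfloor$ and $L_t=K_{t-1}+1$. Then
$$K_t<T_tL_t,\qquad K_0=0,\qquad \sum_{t=1}^hK_t\le K\sum_{i\ge0}(1+1/\eta)^{-i}=(1+\eta)K.$$

We process $t=h,\dots,1$ and maintain active sets $\mathcal U_t,\mathcal V_t$, starting with all vertices. Let $\mathcal N_t(z)$ be the set of items of $\mathcal V_t$ within $t$ hops of $z$. Hops are always counted in the whole graph $G$. The invariant is:

> $(\mathrm I_t)$: $|\mathcal N_t(z)|\le K_t$ for all $z\in\mathcal U_t$ if $t$ is odd, and for all $z\in\mathcal V_t$ if $t$ is even.

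The hypothesis is $(\mathrm I_h)$. Any set $X_t(z)$ or $Y_t(z)$ not defined below is empty.

**Case 1: $t$ is odd.** Take an inclusion-maximal symmetric relation $F$ on $\mathcal V_t$, with loops allowed, such that related items are within $t-1$ hops and $|F(v)|\le L_t$ for all $v$. Let $S=\{v:|F(v)|=L_t\}$. Set
$$X_t(u)=\mathcal N_t(u)\ \ (u\in\mathcal U_t),\qquad Y_t(v)=F(v)\ \ (v\in S).$$

If $(u,v)\in\mathcal U_t\times S$ is an edge, then $F(v)\subseteq\mathcal N_t(u)$, so $H_t(u,v)=1$. By the symmetry of $F$, each $u\in\mathcal U_t$ has
$$\sum_vH_t(u,v)=\frac1{L_t}\sum_{w\in\mathcal N_t(u)}|F(w)\cap S|\le K_t .$$

Put $\mathcal U_{t-1}=\mathcal U_t$ and $\mathcal V_{t-1}=\mathcal V_t\setminus S$. If $v,w\in\mathcal V_{t-1}$, possibly equal, are within $t-1$ hops, then they are related, since otherwise $F$ could be enlarged. Hence $|\mathcal N_{t-1}(v)|\le|F(v)|\le L_t-1=K_{t-1}$, which is $(\mathrm I_{t-1})$.

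**Case 2: $t$ is even.** Let $S$ be the set of users in $\mathcal U_t$ with at least $L_t$ items of $\mathcal V_t$ within $t-1$ hops. For $u\in S$, let $Y_t(u)$ consist of exactly $L_t$ such items. Set $X_t(v)=\mathcal N_t(v)$ for $v\in\mathcal V_t$.

If $(u,v)\in S\times\mathcal V_t$ is an edge, then $Y_t(u)\subseteq\mathcal N_t(v)$, so $H_t(u,v)=1$. Also
$$\sum_vH_t(u,v)=\frac1{L_t}\sum_{w\in Y_t(u)}|\mathcal N_t(w)|\le K_t .$$

Put $\mathcal U_{t-1}=\mathcal U_t\setminus S$ and $\mathcal V_{t-1}=\mathcal V_t$. Then $(\mathrm I_{t-1})$ holds by the definition of $S$.

**Conclusion.** Any $v\in\mathcal V_0$ would lie in $\mathcal N_0(v)$, so $(\mathrm I_0)$ forces $\mathcal V_0=\emptyset$. Each edge therefore receives the value $1$ at the step that removes the first of its endpoints. All entries are nonnegative, and each row sums to at most $(1+\eta)K$. Finally, $Y_t(z)$ is nonempty only at the step that removes $z$. ∎

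## 6 Conclusion

We determined how many clicks are needed to compete with the best metric, Euclidean or inner-product recommender under a relative margin. A single sampling-free CML objective attains the optimal dependence on $K$ in all three cases.

The algorithm solves a semidefinite program, and we make no claim about its practical speed. We have not optimized the dependence on $\varepsilon$. The exact rate at odd integer stretches $c\ge3$ remains open. So does attaining, in polynomial time, the rate of Thm. 2 for very unequal $M,N$ and the dependence on $\gamma$ in Thm. 3(b).

## Appendix A: Preliminary Lemmas

For a class $\mathcal F$ of real functions and independent uniform signs $\sigma_i$, let
$$\mathfrak R_m(\mathcal F)=\max_{z_1,\dots,z_m}\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(z_i).$$
We use the following standard facts.

- **(F1)** [21] If the functions take values in $[0,b]$, then with probability at least $1-\delta$, every true mean exceeds its empirical mean by at most $2\mathfrak R_m+b\sqrt{\log(1/\delta)/(2m)}$. The same holds in the other direction.
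- **(F2)** [21] $\mathfrak R_m$ is subadditive under sums of classes and is unchanged by taking convex hulls. Composition with a $\Lambda$-Lipschitz function multiplies it by at most $\Lambda$. A finite class of sign functions has $\mathfrak R_m\le\sqrt{2\log|\mathcal F|/m}$.
- **(F3)** [22] A Boolean class of VC dimension at most $D\ge1$ has $\mathfrak R_m\lesssim\sqrt{D/m}$.
- **(F4)** (Grothendieck–Krivine; see [22].) For any real matrix $Z$ and unit vectors $a_u,b_v$, we have $\sum Z_{uv}\langle a_u,b_v\rangle\le1.783\max_{x_u,y_v\in\{\pm1\}}\sum Z_{uv}x_uy_v$.
- **(F5)** (Faces of a hyperplane arrangement.) Any $l\ge D$ linear forms on $\mathbb R^D$ realize at most $\sum_{i\le D}2^i\binom li\le(2el/D)^D$ sign vectors in $\{-,0,+\}^l$.
- **(F6)** (Schoenberg.) For $1\le p\le2$ and $t\ge0$, the kernel $\exp(-t\|x-y\|_p^p)$ is positive semidefinite.
- **(F7)** (Jackson.) A $\Lambda$-Lipschitz function on $[0,1]$ is uniformly within $O(\Lambda/n)$ of a polynomial of degree at most $n$.

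## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 5

**Step 1.** Define
$$g_H(u,v)=1-\mathrm{clip}(H(u,v))+\min\{1,o_H(u)\}\in[0,2].$$
For $x\in[0,1]$ and $o\ge0$, we have $x-x/(1+o)\le\min\{1,o\}$. Hence $1-p_H\le g_H$. Also, the empirical mean of $g_H$ is at most $\hat{\mathcal L}(H)$.

**Step 2.** The last term of $g_H$ is a function from $\mathcal U$ to $[0,1]$. If user $u$ occurs $m_u$ times, the class of all such functions has Rademacher average
$$\frac1m\sum_u\mathbb E\Big[\sum_{i:u_i=u}\sigma_i\Big]_+\le\frac1{2m}\sum_u\sqrt{m_u}\le\frac12\sqrt{\frac Mm}.$$
By (F1) and (F2), with probability at least $1-\delta/2$,
$$1-\mathrm{Rec}(p_{\hat H})\le\hat{\mathcal L}(\hat H)+2\mathfrak R_m(\mathcal H)+\sqrt{\frac Mm}+2\sqrt{\frac{\log(2/\delta)}{2m}}.$$

**Step 3.** Among sets with a certificate in $\mathcal H$, fix $E$ maximizing $P(E)$, with certificate $H^*$. This choice does not depend on the sample. The $i$-th summand of $\hat{\mathcal L}(H^*)$ is at most $\mathbf 1[(u_i,v_i)\notin E]+2\eta$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
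$$\hat{\mathcal L}(\hat H)\le\hat{\mathcal L}(H^*)+\eta\le1-P(E)+3\eta+\sqrt{\frac{\log(2/\delta)}{2m}}.$$
Combining the two displays proves the first claim.

Finally, as in [5], (F4) bounds $\mathfrak R_m(\mathcal H_R)$ by $1.783R$ times the complexity of the at most $2^{M+N}$ rank-one sign matrices. Now apply (F2) and $1.783\sqrt{2\log2}<2.1$. ∎

### B.2 Proof of Theorem 1

Fix a metric model $\rho$. Let $r_u$ be the $(K+1)$-th smallest of the distances $\rho(u,v)$, counted with multiplicity. Then $(u,v)$ is $c$-clear exactly when $c\,\rho(u,v)<r_u$. Users with $r_u=0$ have no clear items, and we give them zero rows in every construction below.

The radii $r_u$ may span arbitrarily many scales, but each item matters at only a few of them.

**Lemma 1 (Localization of Scales).** *Let $c,\beta>1$. Put $s(u)=\lfloor\log_\beta r_u\rfloor$ and $\mathcal S(v)=\{s(u):(u,v)\text{ is }c\text{-clear}\}$. Then:*

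1. *Every clear pair has $\rho(u,v)<\beta^{s(u)+1}/c$.*
2. *For each $u$, at most $K$ items have $\rho(u,v)<\beta^{s(u)}$.*
3. *For each $v$, $|\mathcal S(v)|\le W:=2+\log\frac{c+1}{c-1}\big/\log\beta$.*

**Proof.** Parts 1 and 2 follow from $\beta^{s(u)}\le r_u<\beta^{s(u)+1}$.

For part 3, the triangle inequality gives $r_u\le r_{u'}+\rho(u,u')$. If $u$ and $u'$ share a clear item, then $\rho(u,u')<(r_u+r_{u'})/c$. Together these give $r_u/r_{u'}<\frac{c+1}{c-1}$. Hence $s(u)-s(u')<W-1$. ∎

**Step 1: the graph.** Take $\beta=c/h$. Make one copy $(v,s)$ of item $v$ for each $s\in\mathcal S(v)$. Let $G$ join $u$ to $(v,s(u))$ whenever $(u,v)$ is clear.

All vertices in a component of $G$ have the same scale $s$, and its edges have $\rho$-length less than $\beta^{s+1}/c=\beta^s/h$. So the copies within $h$ hops of $u$ are copies of distinct items at distance less than $\beta^s$ from $u$. There are at most $K$ of them, and Thm. 6 applies.

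Let $H'\ge0$ be the resulting certificate, and put
$$H(u,v)=\sum_{s\in\mathcal S(v)}H'(u,(v,s)).\tag{3}$$
Row sums are preserved, so $H$ is an $\eta$-certificate for the clear pairs.

**Step 2: the radius.** Use $A=B=T:=\lfloor K^{1/h}+1/\eta\rfloor+2$ in Thm. 6, with $h=2k-1$. Give each vertex $z$ of $G$ a vector $\phi_z$ with $h$ blocks. Block $t$ is
$$(kT)^{-1/4}\,\mathbf 1_{X_t(z)}/\sqrt{L_t}\qquad\text{or}\qquad(kT)^{1/4}\,\mathbf 1_{Y_t(z)}/\sqrt{L_t},$$
according to which set $z$ contributes to $H_t$. Then $H'(u,z)=\langle\phi_u,\phi_z\rangle$.

A vertex has at most $k$ blocks of the first kind, each of squared norm at most $\sqrt{T/k}$. It has at most one nonzero block of the second kind, of squared norm $\sqrt{kT}$. Thus $\|\phi_z\|^2\le2\sqrt{kT}$.

Different copies of one item lie in different components, so their vectors are orthogonal. Hence $\|\sum_s\phi_{(v,s)}\|^2\le2W\sqrt{kT}$. By Eq. (1), $H\in\mathcal H_{R_0}$ with $R_0^2=4WkT$.

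**Step 3.** We have $\log\frac{c+1}{c-1}\le\frac2{c-1}$ and $\log\frac ch\ge\frac{c-h}c$. Since $c>3$, this gives $W\le2+\frac3{c-h}$. Cor. 1 with $\eta=\varepsilon/6$ completes the proof. ∎

### B.3 Upper Bounds in Theorem 2

For $M=N$, use Thm. 1 if $h\ge3$ and the upper bound of Thm. 4 if $h=1$. For general $M,N$, we apply Thm. 5 to a different class.

**Step 1: the certificate.** Let $\Delta=(KM^kN^{k-1})^{1/h}$ and $\eta=1/24$. Put
$$A=\lfloor\Delta/M\rfloor+25,\qquad B=\lfloor\Delta/N\rfloor+25 .$$
Then $A^kB^{k-1}>K$ and $MA+NB\lesssim\Xi$.

Step 1 of Appendix B.2 is valid for every odd $h<c$ and gives the certificate (3). Number the copies of each item, and split the sum in Eq. (3) by copy number and by $t$. This writes $H$ as a sum of at most $Wh$ matrices on $\mathcal U\times\mathcal V$. Each has one of the two forms in Thm. 6, with the stated bounds on the set sizes.

**Step 2: a class of small VC dimension.** Let $\mathcal C$ consist of the matrices $\mathbf 1[\lambda(v)\in\Lambda(u)]$. Here each item has a real label $\lambda(v)$, each user has a set $\Lambda(u)$ of at most $K$ labels, and $\sum_u|\Lambda(u)|\le MA$. Define $\mathcal C'$ by exchanging users and items and replacing $MA$ by $NB$.

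Put $D=N+MA$. There are at most $2^{MA+M}\le4^D$ choices for the sizes $|\Lambda(u)|$. Once these are fixed, the values on $l$ pairs are determined by the signs of at most $lK$ differences of labels, in at most $D$ variables. If $l\ge D$ pairs are shattered, (F5) gives
$$2^l\le4^D(2elK/D)^D,$$
so $l\lesssim D\log(2K)$. The same argument applies to $\mathcal C'$. Both classes contain $0$, so (F2) and (F3) give
$$\mathfrak R_m(\mathcal C\cup\mathcal C')\le\mathfrak R_m(\mathcal C)+\mathfrak R_m(\mathcal C')\lesssim\sqrt{\Xi\log(2K)/m}.$$

**Step 3: a convex representation.** Consider a summand $|X(u)\cap Y(v)|/L$ with odd $t$. Form a random set $Z$ by including each element of the ground set independently with probability $1/L$. Put $\Lambda(u)=X(u)\cap Z$. Give $v$ the label $w$ if $Y(v)\cap Z=\{w\}$, and an unused label otherwise. Then
$$\Pr[\lambda(v)\in\Lambda(u)]=\Big(1-\frac1L\Big)^{L-1}\frac{|X(u)\cap Y(v)|}L .$$
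The first factor lies in $[1/e,1]$, with $0^0=1$.

The number $I=\sum_u|\Lambda(u)|$ of user–label incidences has mean at most $MA$. By partitioning these incidences, the random matrix is a sum of $\lceil I/(MA)\rceil$ members of $\mathcal C$, and this count has mean at most $2$. Since $0\in\mathcal C$ and $2e<6$, the summand lies in $6\,\mathrm{conv}(\mathcal C)$. Even $t$ is symmetric.

Therefore $H\in\mathcal H:=6Wh\cdot\mathrm{conv}(\mathcal C\cup\mathcal C')$. This class does not depend on $\rho$, and $\mathfrak R_m(\mathcal H)\lesssim_c\sqrt{\Xi\log(2K)/m}$. Thm. 5 now gives $m^*\lesssim_c\Xi\log(2K)$. ∎

### B.4 Lower Bounds in Theorems 2–4

**Lemma 2.** *Let $N\ge6K$, let $a,b$ be positive integers, and put $J=\min\{Ma,Nb\}$. Suppose that, for every bipartite graph with user degrees at most $a$ and item degrees at most $b$, some $\rho\in\mathcal M$ makes all its edges $c$-clear. Then $m^*(\mathcal M,c)>J/4$.*

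**Proof.** Give each user $a$ slots and each item $b$ slots. Fix $J$ user slots and map them to item slots by a uniformly random injection. Let $P$ be uniform on the resulting $J$ edges, counted with multiplicity. Then $\mathrm{OPT}_c(\mathcal M)=1$.

Suppose $m\le J/4$, and reveal to the learner the two slots behind each training click. A test click uses a revealed user slot with probability at most $1/4$. Otherwise, conditionally on all that the learner knows, its item slot is uniform among at least $3Nb/4$ unrevealed slots. Each item owns at most $b$ of them. So a recommender with row sums at most $N/6$ has expected recall at most
$$\frac14+\frac{b\,N/6}{3Nb/4}<\frac12 .$$
A $(1/4,1/4)$-learner would have expected recall at least $9/16$ for every such $P$. ∎

**Arbitrary metrics.** Use the graph distance truncated at $h+2$. Since $c<h+2$ and user–item paths have odd length, the items within distance $c$ of $u$ are within $h$ hops of $u$. Each is the endpoint of a walk of length exactly $h$, so there are at most $a^kb^{k-1}$ of them. Lemma 2 applies in each of the following cases.

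- If $\Delta\ge\max\{M,N\}$, take $a=\lfloor\Delta/M\rfloor$ and $b=\lfloor\Delta/N\rfloor$. Then $a^kb^{k-1}\le K$ and $J\ge\Delta/2$.
- Take $a=1$ and $b=M$. Each component has at most one item, and $J=M$.
- Take $a=K$ and $b=1$. Each component has at most $K$ items, and $J=N$.

The best available case has $J\ge\max\{M,N,\Delta/2\}\ge\Xi/4$. This proves the lower bound in Thm. 2.

**Euclidean metrics.** Let $M=N$ and
$$a=b=\max\{1,\min\{K,\lfloor1/(4\gamma^2)\rfloor\}\}\asymp\min\{K,\gamma^{-2}\}.$$
Map the items to orthonormal vectors, and each non-isolated user to the normalized sum of its neighbors. The squared distance from such a user is $2$ to each non-neighbor and at most $2(1-a^{-1/2})$ to each neighbor. We have $c^2(1-a^{-1/2})<1$. This is immediate for $a=1$, and otherwise follows from $(1+\gamma)^2(1-2\gamma)<1$. So all edges are clear, and Lemma 2 gives the lower bound in Thm. 3(b).

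**Inner products.** Let $M=N$ and $a=b=K$, and identify the items with $1,\dots,N$. We use the classical polynomial representation of a bounded-degree graph. The score
$$1-\prod_{w\text{ adjacent to }u}(v-w)^2$$
is an inner product of $(1,v,\dots,v^{2K})$ with a vector depending on $u$. It equals $1$ on edges and is at most $0$ elsewhere. So all edges are $c$-clear for every $c$, and Lemma 2 gives the lower bound in Thm. 4. ∎

### B.5 Upper Bounds in Theorem 3

**Part (a), Step 1: a kernel with a gap.** Apply Lemma 1 with $\beta=\sqrt c$, so that $W\le2+6/\gamma^2$. Put
$$\kappa_s(u,v)=\exp\big(-(\rho(u,v)/\beta^s)^p\big).$$
For each $u$, all but at most $K$ items have $\kappa_{s(u)}(u,v)\le1/e$. Every clear pair has
$$\kappa_{s(u)}(u,v)\ge\exp(-c^{-1/2})\ge\frac1e+\frac{1-c^{-1/2}}e\ge\frac1e+\frac\gamma{10}.$$

**Step 2: a polynomial threshold.** Consider the continuous piecewise linear function equal to $1/4$ on $[0,1/e]$ and to $3/4$ on $[1/e+\gamma/10,1]$. By (F7), it is within $1/8$ of a polynomial $q$ of degree $O(1/\gamma)$. Following [15], put
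$$f(x)=\Pr[\mathrm{Bin}(l,q(x))\ge l/2]-\eta/2,\qquad l=\lceil32\log(2/\eta)\rceil .$$
This is a polynomial of degree $n=O(\gamma^{-1}\log(2/\eta))$, with $-\eta\le f\le1$ on $[0,1]$. By Hoeffding's inequality, $f\le0$ on $[0,1/e]$ and $f\ge1-\eta$ on $[1/e+\gamma/10,1]$.

The coefficients of $f$ in the Chebyshev basis of $[0,1]$ have absolute value at most $2$. That basis satisfies $Q_0=1$, $Q_1=2x-1$ and $Q_{i+1}=(4x-2)Q_i-Q_{i-1}$. Hence the absolute values of the monomial coefficients of $Q_i$ sum to at most $7^i$. Writing $f=\sum_if_ix^i$, we obtain $\sum_i|f_i|\le3\cdot7^n$.

**Step 3: the certificate.** By Steps 1 and 2,
$$H(u,v)=\mathbf 1[s(u)\in\mathcal S(v)]\;f(\kappa_{s(u)}(u,v))$$
is an $\eta$-certificate for the clear pairs. By (F6), each power $\kappa_s^i$ is an inner product of unit vectors. Taking a weighted direct sum over $i$ represents $f(\kappa_s)$ by vectors of squared norm $\sum_i|f_i|$.

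Now take a direct sum over scales, in which $u$ uses only $s(u)$ and $v$ uses only $\mathcal S(v)$. Eq. (1) gives $H\in\mathcal H_{R_0}$ with
$$R_0=3\cdot7^n\sqrt W=(2/\eta)^{O(1/\gamma)}.$$
Cor. 1 completes the proof of (a).

**Part (b).** Thm. 4 gives $m^*\lesssim NK$. It remains to prove $m^*\lesssim N/\gamma^2$.

Let $\mathcal I$ be the class of matrices $\mathbf 1[\alpha_u\le y_v\le\alpha_u']$ with real parameters. Its values on $l$ pairs are determined by the signs of $2l$ linear forms in $2M+N$ variables. By (F5), its VC dimension is $O(N)$. Thus $\mathfrak R_m(\mathrm{conv}\,\mathcal I)\lesssim\sqrt{N/m}$.

Let $\psi(t)$ be the probability that a standard normal variable lies in $[-t,t]$. Then $\psi(c)-\psi(1)\ge\gamma/10$, so
$$\tau(x)=\mathrm{clip}\Big(\frac{x-\psi(1)}{\psi(c)-\psi(1)}\Big)$$
is $(10/\gamma)$-Lipschitz. Let $\mathcal P$ be the set of matrices $\tau\circ Z$, with $Z\in\mathrm{conv}\,\mathcal I$, whose row sums are at most $K$. By (F1) and (F2), $O(N/\gamma^2)$ clicks suffice for a maximizer of empirical recall over $\mathcal P$ to be within $1/4$ of the best member of $\mathcal P$, with probability at least $3/4$.

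Finally, take any Euclidean model with points $x_u,x_v$, and a standard Gaussian vector $g$. The matrix
$$Z(u,v)=\Pr_g\big[\,|\langle g,x_u-x_v\rangle|\le r_u\,\big]=\psi\big(r_u/\rho(u,v)\big)$$
lies in $\mathrm{conv}\,\mathcal I$. Here $\psi(\infty)=1$, and users with $r_u=0$ receive empty intervals. The matrix $\tau\circ Z$ equals $1$ on clear pairs and vanishes unless $\rho(u,v)<r_u$, which holds for at most $K$ items per user. So it belongs to $\mathcal P$, and the best recall in $\mathcal P$ is at least $\mathrm{OPT}_c(\mathsf L_2)$. ∎

### B.6 Proof of Proposition 1

Let $g=N/K$ be the number of groups. Color the groups independently and uniformly with $Q=\lceil\sqrt{Ug}\rceil$ colors. Take orthonormal vectors, one for each group, one for each color, and one spare vector.

Embed each item as its group vector plus its color vector. If none of a user's assigned negatives has the user's color, embed the user as that color vector plus the spare vector. Otherwise use the user's group vector plus the spare vector. All vectors have squared norm $2$. Inner products are $1$ on positive pairs and $0$ on assigned negative pairs, which gives the stated distances.

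A user is of the second kind with probability at most $U/Q$. For a user of the first kind, all items of the user's color tie for nearest. If $Y$ other groups share that color, the recall is $1/(1+Y)$. Since $Y\sim\mathrm{Bin}(g-1,1/Q)$, we have $\mathbb E[1/(1+Y)]\le Q/g$. The expected recall is therefore at most
$$\frac UQ+\frac Qg\le3\sqrt{\frac Ug}=3\sqrt{\frac{UK}N},$$
and some coloring meets this bound. ∎
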